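# A Short Analysis of Online Budget-Feasible Mechanisms with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an online procurement auction, sellers with private costs arrive in random order, and a buyer with a submodular valuation must hire them on the spot without exceeding her budget. Amanatidis et al. (2025) gave a truthful mechanism for this problem that uses a prediction of the optimal value. We give a short, self-contained proof of their main theorem, for the same mechanism and all values of its parameters. The original proof uses two three-case analyses and Bernstein's inequality. Ours uses one deterministic inequality and the expectation of a square, and it removes a success-probability factor from the guarantee. A second short calculation, with no deviation bound at all, improves the robustness constant from 146 to 42 for monotone valuations and from 445 to 144 for non-monotone ones.

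## 1 Introduction

This paper concerns procurement auctions in which a buyer, such as a requester on a crowdsourcing platform, has a fixed sum to spend on providers whose costs she does not know. In the budget-feasible model of Singer (2010), she seeks a truthful mechanism that hires a valuable set of providers and keeps the total payment within this sum. In the online version, providers appear in random order and each decision is final.

Amanatidis et al. (2025) showed that a prediction of the optimal value helps in this setting. Their mechanism follows the prediction with probability $\tau$ and otherwise learns from a sample. Their main result, Theorem 3.3, bounds its performance on monotone submodular valuations in terms of seven further parameters. After tuning, it guarantees a fraction $\tau(1-\varepsilon)/6+(1-\tau)/146$ of the optimum, where $\varepsilon$ is the prediction error.

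Most of the original proof concerns the part of the mechanism that ignores the prediction. This part randomizes between Dynkin's secretary rule and a branch that sets prices from a sample. If some agent is valuable, the proof counts only the first branch. Otherwise it counts only the second, and uses an exponential tail bound to show that the sample is probably balanced.

We add the contributions of the two branches instead. Suppose that the best single agent is worth a fraction $m$ of the optimum. The expected loss from an unbalanced sample is at most proportional to $m$, while Dynkin's rule earns at least $m/e$. The second quantity pays for the first, so no exponential estimate is needed.

**Our Contribution.**

- In Section 3 we prove the main theorem of Amanatidis et al. (2025) for all parameter values. The six cases are replaced by one pricing inequality, applied twice. Bernstein's inequality and the concentration lemma are replaced by the identity $\mathbb E[(\sum_i\pm w_i)^2]=\sum_i w_i^2$. The resulting bound is stronger, since their factor $\tilde p<1$ disappears.
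- In Section 4 we give an alternative argument that bounds a minimum from below by a product. After retuning, it improves 146 to 42 for the same mechanism.
- In Section 5 we extend both arguments to non-monotone valuations by changing the pricing inequality. This recovers their Theorem 5.1 and improves 445 to 144.

Sections 4 and 5 are not needed for the main theorem. The only outside result we use is the guarantee of the offline approximation algorithm that the mechanism calls. We do not revisit their sampling-calibrated mechanisms or their lower bounds.

**Related Work.** Mechanism design with predictions was proposed by Agrawal et al. (2022) and Xu and Lu (2022). Constant-competitive online budget-feasible mechanisms were given by Badanidiyuru et al. (2012) for monotone submodular valuations and by Amanatidis et al. (2022) for non-monotone ones. To our knowledge, 146 and 445 were the best known ratios. Charalampopoulos et al. (2026) obtain 1046 for monotone valuations in the more restrictive model where bids are never seen. The monotone problem without incentives was studied by Bateni et al. (2013) and Feldman et al. (2011), and Klimm and Knaack (2026) recently reached an asymptotic ratio of about 14.85. Those algorithms do not provide truthful payments.

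Several of our ingredients are known. The pricing inequality (Lemma 3.4) is the usual argument for linear prices. Versions of it appear in Badanidiyuru et al. (2012), in Amanatidis et al. (2022), and within the cases of the proof we simplify. That proof also represents the optimum by marginal weights, as we do. Adding the value of a singleton branch to that of a greedy branch is standard offline (Chen et al., 2011).

Our second-moment step is the proof of Chebyshev's inequality, which Gupta et al. (2010) applied to the two halves of an optimal solution in a submodular secretary problem. Substituting that inequality into the original case analysis would recover the constant 146. It would not recover the theorem, whose failure probability $1-\tilde p$ decays exponentially. What makes a second moment sufficient is charging the sampling error to the singleton branch.

## 2 Preliminaries

There is a set $N$ of $n$ agents and a budget $B>0$. Agent $i$ has a private cost $c_i\in(0,B]$. For a vector $x$ and a set $A$, write $x(A)=\sum_{i\in A}x_i$. A set $A$ is *feasible* if $c(A)\le B$.

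The valuation $v:2^N\to\mathbb R_{\ge0}$ has $v(\emptyset)=0$ and is accessed by value queries. Write $v(i)=v(\{i\})$ and $v(i\mid S)=v(S\cup\{i\})-v(S)$. We assume that $v$ is *submodular*: $v(i\mid S)\ge v(i\mid T)$ whenever $S\subseteq T$ and $i\notin T$. Equivalently, $v(S)+v(T)\ge v(S\cup T)+v(S\cap T)$ for all $S,T$. Adding elements one at a time gives

$$v(S\cup O)\le v(S)+\sum_{i\in O\setminus S}v(i\mid S).\tag{1}$$

Until Section 5, $v$ is also *monotone*: $v(S)\le v(T)$ for $S\subseteq T$. We fix a feasible set $S^*$ of maximum value and put $m=\max_i v(i)$.

The agents arrive in uniformly random order, and $n$ is known. *Dynkin's rule* skips the first $\lfloor n/e\rfloor$ agents and then selects the first agent whose value $v(i)$ is the best so far. As usual, ties are broken by a fixed order on $N$. Some such convention is needed for the following classical fact, which the original analysis also uses.

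**Lemma 2.1** (Dynkin, 1963). *Dynkin's rule obtains expected value at least $m/e$.*

*Proof.* Let $x=n/e$ and $r=\lfloor x\rfloor$. If $r=0$, then $n\le2$ and the first agent is the best with probability at least $1/2$. Otherwise, the best agent is selected at position $k+1>r$ exactly when the best of the first $k$ agents is among the first $r$. The total probability is

$$\frac rn\sum_{k=r}^{n-1}\frac1k\ \ge\ \frac rn\left(\frac{x-r}{r}+\int_x^n\frac{dy}{y}\right)=\frac1e.\qquad\square$$

**Mechanism Design.** On arrival, an agent submits a bid in $[0,B]$. The mechanism irrevocably decides whether to hire her and what to pay. Her utility is her payment minus her cost if she is hired, and zero otherwise.

A mechanism is *budget-feasible* if it never pays more than $B$ in total, and *individually rational* if it pays each hired agent at least her bid. It is *universally truthful* if bidding the true cost is a dominant strategy for every arrival order and every outcome of its coins. Performance is measured under truthful bids.

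**Predictions.** The mechanism receives a number $\omega=(1-\varepsilon)v(S^*)$, where $\varepsilon\in[0,1)$ is unknown. Its *consistency* is the worst ratio of $v(S^*)$ to its expected value when $\varepsilon=0$. Its *robustness* is the worst such ratio over all $\varepsilon$.

## 3 The Prediction-Augmented Mechanism

We first recall the mechanisms of Amanatidis et al. (2025), keeping their numbering. The parameters are $\tau\in[0,1)$, $p,q\in[0,1]$, $a,\beta\in(0,1)$ and $\gamma\ge1$. Put $\alpha=1-1/e$. Given any set of agents, the polynomial-time algorithm of Sviridenko (2004) finds a feasible subset worth at least $\alpha$ times the best feasible subset.

> **Subroutine $\mathrm{Price}(t)$.** Start with $S=\emptyset$. The price of an arriving agent $i$ is $B\,v(i\mid S)/t$. If this price is at least her bid and at most the unspent budget, pay it and add her to $S$. If $t=0$, hire nobody.

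> **Mechanism 1.** Run Mechanism 2 with probability $\tau$, and Mechanism 3 otherwise.

> **Mechanism 2.**
> - With probability $p$: hire the first agent with $v(i)\ge a\omega/\gamma$, at price $B$.
> - With probability $1-p$: run $\mathrm{Price}(a\omega)$ on all agents.

> **Mechanism 3.**
> - With probability $q$: hire the agent selected by Dynkin's rule, at price $B$.
> - With probability $1-q$ (the *sampling branch*): draw $\xi\sim\mathrm{Bin}(n,1/2)$ and reject the set $N_1$ of the first $\xi$ agents. Compute an $\alpha$-approximate feasible set $T_1\subseteq N_1$. Run $\mathrm{Price}(\beta v(T_1))$ on $N_2=N\setminus N_1$.

**Lemma 3.1.** *Mechanism 1 is budget-feasible, individually rational and universally truthful.*

*Proof.* Fix the coins and the order. Each agent is either rejected whatever she bids, or faces a price that does not depend on her bid and fits in the unspent budget. In the latter case she is hired at that price exactly when her bid does not exceed it. All three properties follow. $\square$

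The main theorem has two auxiliary parameters, $z\ge1$ and $\delta\in(0,1)\setminus\{1/2\}$. We abbreviate the original formulas by setting

$$\theta=\frac{\alpha\beta}{z}\Big(\frac12-\delta\Big),\qquad \tilde p=1-2\exp\Big(-\frac{6\delta^2}{(3+4\delta)\,\theta}\Big).\tag{2}$$

Apart from its last sentence, the following is Theorem 3.3 of Amanatidis et al. (2025).

**Theorem 3.2.** *The expected value of Mechanism 1 is at least $(\tau f_1+(1-\tau)f_2)\,v(S^*)$, where*

$$f_1=\min\Big\{\frac{pa(1-\varepsilon)}{\gamma},\ \frac{(1-p)a(1-\varepsilon)(\gamma-1)}{\gamma},\ (1-p)\big(1-a(1-\varepsilon)\big)\Big\},$$

$$f_2=\min\Big\{\frac{q\theta}{e},\ (1-q)\,\tilde p\,\Big(\frac12-\delta-\beta\Big),\ (1-q)\,\tilde p\,(z-1)\theta\Big\}.$$

*Whenever $f_2>0$, the bound also holds with $\tilde p$ replaced by $1$.*

The original parameter choice is $p=0.46$, $a=0.685$, $\gamma=1.85$, $q=0.66$, $\beta=0.29$, $z=2.1$ and $\delta=0.174$. It gives $f_1\ge0.169(1-\varepsilon)$, $\theta\approx0.02846$ and $f_2>0$. With $\tilde p$ replaced by $1$, every term of $f_2$ exceeds $0.0069>1/146$. This yields their two corollaries.

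**Corollary 3.3.** *With these parameters, Mechanism 1 obtains in expectation at least a fraction $\tau(1-\varepsilon)/6+(1-\tau)/146$ of $v(S^*)$.*

In all proofs below, we choose units so that $B=1$ and $v(S^*)=1$. We begin with the only property of the prices that we need.

**Lemma 3.4.** *For every $t\ge0$, every arrival order and every set $O$ of agents processed by $\mathrm{Price}(t)$, the output $S$ satisfies*

$$v(S)\ge\min\{\,t-m,\ v(O)-t\,c(O)\,\}.$$

*Proof.* Suppose that $v(S)<t-m$. The payments telescope to $v(S)/t<1-m/t$, and no price exceeds $m/t$, so nobody is rejected for lack of budget. Hence every $i\in O\setminus S$ had marginal value below $tc_i$ on arrival, and so $v(i\mid S)<tc_i$. By monotonicity and (1), $v(O)\le v(S)+t\,c(O)$. $\square$

**Lemma 3.5.** *The expected value of Mechanism 2 is at least $f_1$.*

*Proof.* Let $t=a(1-\varepsilon)$. If $m\ge t/\gamma$, the first branch obtains at least $t/\gamma$. Otherwise, the second obtains at least $\min\{t-t/\gamma,\,1-t\}$, by Lemma 3.4 with $O=S^*$. $\square$

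We turn to Mechanism 3. A given set of size $k$ equals $N_1$ with probability $\binom nk2^{-n}/\binom nk=2^{-n}$. Thus the agents are assigned to $N_1$ and $N_2$ by independent fair coins.

List $S^*$ in any fixed order. Let $w_i$ be the marginal value of $i\in S^*$ with respect to her predecessors, and let $w_i=0$ outside $S^*$. Deleting predecessors can only increase a marginal value, so

$$0\le w_i\le m,\qquad w(N)=1,\qquad v(O)\ge w(O)\ \text{ for all }O\subseteq S^*.\tag{3}$$

Since $S^*\cap N_1$ and $T_1$ are both feasible, the threshold $t=\beta v(T_1)$ always satisfies

$$\alpha\beta\,w(N_1)\le t\le\beta.\tag{4}$$

**Lemma 3.6.** *Let $G=\min\{(z-1)\theta,\ \frac12-\delta-\beta\}$. If $G\ge0$ and $0<\theta\le4\delta^2$, then the expected value of Mechanism 3 is at least $\min\{q\theta/e,\ (1-q)G\}$.*

*Proof.* By Lemma 2.1, we may assume that $m\le\theta$. Let $\Delta=w(N_1)-w(N_2)$. This is a sum of the $w_i$ with independent fair signs, so $\mathbb E[\Delta^2]=\sum_iw_i^2\le m$. We claim that the output $S$ of the sampling branch always satisfies

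$$v(S)\ge G\,(1-\Delta^2/\theta).$$

This is trivial unless $\Delta^2<\theta\le4\delta^2$. In that case both halves have weight at least $\frac12-\delta$, so (4) gives $z\theta\le t\le\beta$. Lemma 3.4 with $O=S^*\cap N_2$, together with (3), then gives $v(S)\ge G$, which proves the claim.

Taking expectations and adding the contribution of Dynkin's rule, we obtain at least

$$\frac m\theta\cdot\frac{q\theta}{e}+\Big(1-\frac m\theta\Big)\cdot(1-q)G.$$

This is a convex combination of the two quantities in the statement. $\square$

*Proof of Theorem 3.2.* By Lemma 3.5, it remains to show that Mechanism 3 obtains at least $f_2$. We may assume that $f_2>0$, which forces $\theta$, $\tilde p$ and $G$ to be positive. Then $\theta\le4\delta^2$, since otherwise (2) would give $\tilde p<1-2e^{-1/2}<0$. Lemma 3.6 now gives the bound with $1$ in place of $\tilde p$, and this is at least $f_2$. $\square$

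## 4 A Better Constant without Deviation Bounds

Lemma 3.6 is shaped to match the formula in Theorem 3.2. If only a good constant is wanted, we can dispense with $z$, $\delta$ and the notion of a balanced sample.

**Theorem 4.1.** *Let $\kappa=\min\{\alpha\beta,\,1-\beta\}$. The expected value of Mechanism 3 is at least*

$$\frac\kappa4\,\min\Big\{1-q,\ \frac{q}{e(1+\kappa/4)}\Big\}\,v(S^*).$$

For $\beta=0.61$ we have $0.385<\kappa<0.39$ and $e(1+\kappa/4)<3$. With $q=3/4$, the fraction obtained is therefore at least $\kappa/16>1/42$.

**Corollary 4.2.** *With $p=1/2$, $a=2/3$, $\gamma=2$, $q=3/4$ and $\beta=0.61$, Mechanism 1 obtains in expectation at least a fraction $\tau(1-\varepsilon)/6+(1-\tau)/42$ of $v(S^*)$.*

The proof measures each agent by her surplus over a threshold, a device familiar from prophet inequalities (Samuel-Cahn, 1984).

*Proof of Theorem 4.1.* Let $u_i=\max\{w_i-\beta c_i,0\}$. Then $u(N)\ge w(S^*)-\beta c(S^*)\ge1-\beta$. Put $y_i=u_i/u(N)$, so that $y(N)=1$. The set $O=\{i\in N_2:u_i>0\}$ lies in $S^*$, so (3) and (4) give

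$$v(O)-t\,c(O)\ge u(N_2)\ge\kappa\,y(N_2)\qquad\text{and}\qquad t\ge\kappa\,w(N_1).$$

The minimum of two numbers in $[0,1]$ is at least their product. By Lemma 3.4, the output of the sampling branch therefore satisfies

$$v(S)+m\ge\kappa\,w(N_1)\,y(N_2).$$

For $i\ne j$, the probability that $i\in N_1$ and $j\in N_2$ is $1/4$. Hence

$$\mathbb E[w(N_1)\,y(N_2)]=\frac14\sum_jy_j(1-w_j)\ge\frac{1-m}4,$$

and so $\mathbb E[v(S)]+(1+\kappa/4)\,m\ge\kappa/4$. Mechanism 3 obtains at least $(1-q)\,\mathbb E[v(S)]+qm/e$, and comparing coefficients finishes the proof. $\square$

At the original values $q=0.66$ and $\beta=0.29$, Theorem 4.1 already gives more than $1/95$, so it is a second proof of Corollary 3.3. It does not dominate $f_2$ for every parameter choice, which is why Theorem 3.2 uses Lemma 3.6.

## 5 The Non-Monotone Case

For non-monotone $v$, Amanatidis et al. (2025) make two changes to Mechanism 1. First, $T_1$ is a $1/e$-approximate solution, so in this section $\alpha=1/e$, including in (2).

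Second, following Amanatidis et al. (2022), $\mathrm{Price}(t)$ builds two disjoint sets $S_1,S_2$, each with its own budget $B$. An arriving agent is tested, as before, for the set to which her marginal value is larger, with ties going to $S_1$. A fair coin tossed in advance determines which set is actually hired and paid. The proof of Lemma 3.1 applies unchanged.

The first assertion below is their Theorem 5.1.

**Theorem 5.1.** *The expected value of the modified mechanism is at least $(\tau f_1'+(1-\tau)f_2')\,v(S^*)$, where*

$$f_1'=\min\Big\{\frac{pa(1-\varepsilon)}{\gamma},\ \frac{(1-p)a(1-\varepsilon)(\gamma-1)}{2\gamma},\ \frac{(1-p)(1-2a(1-\varepsilon))}{4}\Big\},$$

$$f_2'=\min\Big\{\frac{q\theta}{e},\ \frac{(1-q)\,\tilde p\,(1-2\delta-4\beta)}{8},\ \frac{(1-q)\,\tilde p\,(z-1)\theta}{2}\Big\}.$$

*If $\beta<1/2$ and $\kappa=\min\{\beta/e,\,\frac12-\beta\}$, then $f_2'$ may be replaced by*

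$$\frac\kappa4\,\min\Big\{\frac{1-q}{2},\ \frac{q}{e(1+\kappa/4)}\Big\}.$$

**Corollary 5.2.** *With $p=a=1/3$, $\gamma=2$, $q=0.584$ and $\beta=0.365$, the modified mechanism obtains in expectation at least a fraction $\tau(1-\varepsilon)/18+(1-\tau)/144$ of $v(S^*)$.*

We need a replacement for Lemma 3.4. Its proof is the two-set argument from Section 5 of Amanatidis et al. (2025).

**Lemma 5.3.** *Let $\sigma=v(S_1)+v(S_2)$. For every set $O$ of processed agents,*

$$\sigma\ge\min\{\,t-m,\ v(O)/2-t\,c(O)\,\}.$$

*Proof.* Suppose that $\sigma<t-m$. As in Lemma 3.4, neither budget causes a rejection, so $v(i\mid S_1)<tc_i$ for each $i\in O\setminus(S_1\cup S_2)$. For $i\in S_2$, the value $v(i\mid S_1)$ is at most the marginal value with which $i$ joined $S_2$. The latter values are positive and sum to $v(S_2)$.

Thus (1) gives $v(S_1\cup O)\le\sigma+t\,c(O)$, and the same holds for $S_2$. The sets $S_1\cup O$ and $S_2\cup O$ intersect in $O$, so submodularity and non-negativity give $v(O)\le2\sigma+2t\,c(O)$. $\square$

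*Proof of Theorem 5.1.* Optimality of $S^*$ gives $w_i\ge v(i\mid S^*\setminus\{i\})\ge0$ for $i\in S^*$, so (3) and (4) still hold. Averaged over its coin, the subroutine obtains $\sigma/2$. We repeat the earlier proofs with $\sigma/2$ in place of $v(S)$ and Lemma 5.3 in place of Lemma 3.4.

- In Lemma 3.5, the second branch obtains at least $\frac12\min\{t-t/\gamma,\ \frac12-t\}$. This gives $f_1'$.
- Lemma 3.6 holds with $G=\frac12\min\{(z-1)\theta,\ \frac12(\frac12-\delta)-\beta\}$. This gives $f_2'$ as in the proof of Theorem 3.2.
- In Theorem 4.1, take $u_i=\max\{w_i/2-\beta c_i,0\}$, so that $u(N)\ge\frac12-\beta$. The calculation yields $\mathbb E[\sigma]+(1+\kappa/4)\,m\ge\kappa/4$, which gives the last assertion. $\square$

## 6 Conclusions

The main guarantee of Amanatidis et al. (2025) follows from one pricing inequality and the pairwise independence of the sample, once the singleton branch is allowed to pay for the sampling error. The same accounting improves the constants without changing the mechanisms. We do not claim that 42 or 144 is tight. It would be interesting to know how close a truthful mechanism can come to the non-strategic ratio of Klimm and Knaack (2026).
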